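# A nearly minimax design for the simultaneous estimation of moment independent importance measures

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how many calls to a black box are needed to estimate the Borgonovo indices of all its $d$ inputs to accuracy $\varepsilon$, when the input law is known. Suppose that the inputs are independent and that, up to an increasing change of variable, the conditional output densities are uniformly $s$-Hölder on $[0,1]$. We show that the answer is then $\varepsilon^{-2-1/s}$, up to powers of $\log(d/\varepsilon)$. All the indices thus cost essentially as much as one, with no regularity in the input variables. If the inputs are only independent given a latent variable, with conditional densities at most $B$, the cost is multiplied by at most $\min(B,d)$. When this factor does not exceed $1/\varepsilon$, it is necessary up to logarithms for some such input law, even for adaptive procedures. Our estimator uses a non-adaptive design and only the ranks of the outputs. It needs neither a bandwidth nor the value of $s$, and it is strongly consistent for every measurable model. It attains the Monte Carlo rate, up to logarithms, when the conditional and unconditional densities cross a bounded number of times.

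*Keywords:* density-based sensitivity analysis, importance measures, design of experiments, multilevel Monte Carlo, minimax lower bounds.

## 1. Introduction

Safety studies often rest on a numerical model $Y=\Phi(X_1,\dots,X_d)$ with many uncertain inputs, each run of which is expensive. Global sensitivity analysis ranks these inputs by their influence on the output. The index $\delta_i$ of Borgonovo [1] does so through the mean total variation distance between the law of $Y$ and its law given $X_i$. It detects any change in the output distribution, but it is hard to compute. The practical question is how many runs are needed to obtain $\delta_1,\dots,\delta_d$ to a given accuracy.

Two families of methods are in use. Double-loop methods [1, 2] fix $X_i$ at many values and draw a conditional sample for each. They need no regularity in $X_i$, but their cost is the product of $d$ and two sample sizes. For $s$-Hölder densities, the usual count of $\varepsilon^{-2}$ outer and $\varepsilon^{-2-1/s}$ inner points gives $d\,\varepsilon^{-4-1/s}$ runs. Castaings et al. [3] study numerically some permuted column plans which share runs between inputs.

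Single-loop and given-data methods [4, 5, 6] obtain all the indices from one i.i.d. sample, by smoothing in $X_i$ as well as in $Y$. Derennes, Morio and Simatos [6] observed that the estimator of [5] can be wrong by about 40% for a sum of two Gaussian variables. They corrected it by importance sampling and proved strong consistency, without a rate. On products of lognormal inputs, their relative error still exceeds 100%. Related estimators are studied in [7, 8]. For first-order Sobol' indices, which are quadratic functionals, the Monte Carlo rate is attainable at a cost independent of $d$ [9, 10]. We know of no comparable result for Borgonovo's indices, and of no lower bound covering all designs.

This paper gives such bounds for a known input law. The upper bound comes from a design in which every run freezes a random subset of the inputs, so that it serves many conditional samples at once. Freezing the other inputs distorts the conditional sample of $X_i$. The main observation is that a signed combination of logarithmically many freezing probabilities makes this distortion negligible, for every model and every $d$. The same holds for inputs that are conditionally independent with bounded conditional densities. On Hölder classes, and for dependence that is not too strong, we prove that no adaptive procedure improves on the resulting worst-case rate by more than logarithmic factors.

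Several ingredients come from elsewhere. De Castro and Janon [11] freeze random subsets to estimate sparse Sobol' indices. Random resampling is a standard way to isolate low-order terms in property testing [12]. Richardson extrapolation and multilevel sampling have been applied to nested expectations in [13, 14]. Suprema over unions of intervals are used in density estimation [15, 16], and are close to the crossing-point formula of Liu and Homma [2]. The lower bound combines the moment matching method of [17, 18] with a random coding argument from average-radius list decoding [19].

Section 2 recalls the indices. Section 3 specifies the cost model and shows a limitation of i.i.d. designs. Section 4 presents the estimator, its error bound (Theorem 4) and the lower bound (Theorem 6). Section 5 treats Gaussian copulas and the analytical test cases of [6], and Section 6 concludes. The two longer proofs are in the appendices.

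## 2. Borgonovo's moment independent importance measure

Let $X$ have law $\mu$ on $\mathbb R^d$, with $d\ge2$. Let $\Phi:\mathbb R^d\to\mathbb R$ be a Borel function and $Y=\Phi(X)$. Borgonovo's index is
$$\delta_i=\mathbb E\Big[\sup_{A\text{ Borel}}\big(P_{Y|X_i}(A)-P_Y(A)\big)\Big].$$
When densities exist, it equals $\frac12\mathbb E\|f_{Y|X_i}-f_Y\|_1$.

Let $\mathcal I_m$ be the class of unions of at most $m$ intervals, points and the empty set included. For a finite signed measure $\sigma$, put $S_m(\sigma)=\sup_{A\in\mathcal I_m}\sigma(A)$. The supremum can be restricted to intervals with rational endpoints, which settles measurability questions. We define the truncated index
$$\delta_{i,m}=\mathbb E\big[S_m(P_{Y|X_i}-P_Y)\big].$$

For $s>0$, let $\|f\|_{C^s}$ be the Hölder norm on $[0,1]$. It is the largest supremum norm of the derivatives of order $0,\dots,\lceil s\rceil-1$, plus the Hölder seminorm of order $s-\lceil s\rceil+1$ of the last one. We say that the model belongs to $\mathcal H(s)$ if there is a strictly increasing $g:\mathbb R\to\mathbb R$ such that, for every $i$ and almost every $x$, the law of $g(Y)$ given $X_i=x$ has a density on $[0,1]$ of $C^s$ norm at most $2$. Nothing is assumed about its dependence on $x$.

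**Lemma 1.** *For every model, $\delta_{i,m}$ increases to $\delta_i$ as $m\to\infty$. If densities exist and $\{f_{Y|X_i=x}>f_Y\}\in\mathcal I_m$ for almost every $x$, then $\delta_{i,m}=\delta_i$. On $\mathcal H(s)$, we have $\delta_i-\delta_{i,m}\le C_sm^{-s}$.*

**Proof.** Finite unions of intervals form an algebra generating the Borel sets, so the first claim follows by monotone convergence. The second is immediate.

For the third, note that $g$ preserves total variation distances and that preimages of intervals under $g$ are intervals. We may therefore take $g$ to be the identity. Put $f=f_{Y|X_i=x}-f_Y$, so that $\|f\|_{C^s}\le4$. Taylor expansion on $k$ equal subintervals gives a piecewise polynomial $p$ with $\|f-p\|_1\le C_sk^{-s}$ and $\{p>0\}\in\mathcal I_{\lceil s\rceil k}$. We conclude from $\int_{\{p>0\}}f\ge\int f_+-\|f-p\|_1$. □

## 3. Estimation of Borgonovo's indices

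### 3.1. Cost model and assumption on the inputs

An *$N$-call procedure* evaluates $\Phi$ at no more than $N$ points and returns estimates $\hat\delta_1,\dots,\hat\delta_d$. It may be randomized, and each point may depend on the previous outputs. It is *non-adaptive* if the points are chosen before any output is seen. The law $\mu$ is known, and computations involving only $\mu$ are free.

We measure the dependence between the inputs by the constant $B\ge1$ in the following assumption.

**$(\mathrm A_B)$** There are a random variable $W$, probability measures $\nu_1,\dots,\nu_d$ on $\mathbb R$ and measurable functions $0\le r_j\le B$ such that, given $W=w$, the inputs are independent with laws
$$\mu_j^w(dx)=r_j(w,x)\,\nu_j(dx).$$

The latent variable $W$ may have any dimension. Independent inputs satisfy $(\mathrm A_1)$. By convention, every input law satisfies $(\mathrm A_\infty)$. We write
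$$\kappa=\min(B,d).$$
For finite $B$, the density of $X_j$ with respect to $\nu_j$ is $\rho_j(x)=\mathbb E[r_j(W,x)]\le B$.

### 3.2. A limitation of single-loop methods

Fix a nonzero $C^\infty$ function $\psi$ supported in $(1/4,3/4)$, with $|\psi|\le1$ and $\int\psi=0$. Fix also $\eta_0=\eta_0(s)\in(0,1/2]$ small enough that
$$\Big\|\eta_0m^{-s}\sum_{j=0}^{m-1}\theta_j\,\psi(m\,\cdot-j)\Big\|_{C^s}\le\frac12\qquad\text{for all }m\ge1\text{ and }|\theta_j|\le1.\tag{1}$$
The next result shows that an i.i.d. sample gives no uniform guarantee on $\mathcal H(s)$, however it is processed.

**Proposition 2.** *Let $\mu$ be uniform on $[0,1]^d$. There is $c_s>0$ such that, for every $N$ and every estimator based on $N$ i.i.d. copies of $(X,Y)$, some model in $\mathcal H(s)$ satisfies $\mathbb P(|\hat\delta_1-\delta_1|\ge c_s)\ge1/4$.*

**Proof.** Let $F_\theta$ be the distribution function with density $1+\theta\eta_0\psi$ on $[0,1]$. For an integer $q$, put $t=\lfloor qx_1\rfloor$ and $\Phi(x)=F_{\theta_t}^{-1}(V)$, where $V=qx_1+x_2+\zeta_t \bmod 1$ and the $\zeta_t$ are i.i.d. uniform. For fixed $\zeta$ and each $i$, the variable $V$ is uniform and independent of $(t,X_i)$. Hence the model belongs to $\mathcal H(s)$.

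If all the $\theta_t$ vanish, then $\delta_1=0$. If they are i.i.d. uniform signs, then $\delta_1\to\eta_0\|\psi\|_1/2$ in probability as $q\to\infty$. With probability at least $1-N^2/q$, the sample points have distinct values of $t$. In both cases the outputs are then i.i.d. uniform given the inputs. Letting $q\to\infty$ proves the claim with $c_s=\eta_0\|\psi\|_1/5$. □

## 4. Randomized freezing estimator

### 4.1. The estimation scheme

Assume $(\mathrm A_B)$ with $B<\infty$, and let $n=2^L$ with $L\ge2$.

Each input receives a family of anchor values, indexed by labels $u$. There are $2^\ell$ labels of level $\ell$, for $\ell=0,\dots,L$. A label of level $\ell$ has probability $\tau_u=2^{-\ell}/(L+1)$, so that
$$\sum_u\tau_u=1,\qquad\sum_u\tau_u^2\le\frac2{(L+1)^2}\le\frac14.\tag{2}$$
For $k=1,\dots,L$, define
$$p_k=\Big(\frac{2k-1}{2L}\Big)^2,\qquad\omega_k=\prod_{l\ne k}\frac{p_l}{p_l-p_k},\qquad\gamma_k=\frac{\bar p}{p_k},\qquad\text{where}\quad\frac1{\bar p}=\sum_k\frac1{p_k}\le5L^2.$$
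The $\omega_k$ are the Lagrange weights for extrapolation to $p=0$, and $(\gamma_k)$ is a probability vector. We write $\mathbf e_y$ for the Dirac mass at $y$.

**Step RF1.** Make $n$ i.i.d. runs with input law $\mu$, and let $\hat Q$ be the empirical law of their outputs. Call *cells* the observed values, viewed as singletons, and the open intervals that they delimit. There are at most $2n+1$ cells. Let $\mathcal A_m$ consist of the members of $\mathcal I_m$ that are unions of cells, and put $\hat S_m(\sigma)=\max_{A\in\mathcal A_m}\sigma(A)$.

**Step RF2.** For each input $j$ and each label $u$, draw an anchor $a_{j,u}\sim\nu_j$, all independently.

**Step RF3.** Make a Poisson number of further runs, with mean $n$. Independently for each run, draw $k\sim(\gamma_k)$, a copy of $W$ and a fair coin. Then, independently for each $j$:

- draw a label $u$ with probability $\tau_u$;
- with probability $p_k\,r_j(W,a_{j,u})/B$, set $X_j=a_{j,u}$ and say that $j$ is *frozen at $u$*;
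- otherwise, draw $X_j\sim\mu_j^W$.

Evaluate $Y=\Phi(X)$.

**Step RF4.** For each $i$ and $u$, form the signed measure
$$\hat\Gamma_{i,u}=\frac B{n\tau_u\bar p}\sum_{\text{runs with }i\text{ frozen at }u}\omega_k\,\mathbf e_Y.$$
Define $\hat\Gamma'_{i,u}$ in the same way, but keep only the runs whose coin shows heads and double the prefactor. For given $i$ and $m$, put
$$Z_u=\hat S_m\big(\hat\Gamma_{i,u}-\rho_i(a_{i,u})\hat Q\big),\qquad Z'_u=\hat S_m\big(\hat\Gamma'_{i,u}-\rho_i(a_{i,u})\hat Q\big),$$
and estimate $\delta_{i,m}$ by
$$\tilde\delta_{i,m}=2^{-L}\sum_{u\text{ of level }L}Z_u+\sum_{\ell=0}^{L-1}2^{-\ell}\sum_{u\text{ of level }\ell}(Z_u-Z'_u).\tag{3}$$

The expected number of calls is $2n$, and the same runs serve every $i$ and every $m$. Computing $\hat S_m$ amounts to finding at most $m$ blocks of consecutive cells with maximal total mass. Dynamic programming does this in $O(mn)$ operations.

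### 4.2. Theoretical properties

The basic estimate, proved in Appendix A, involves neither $d$ nor any property of $\Phi$.

**Proposition 3.** *There is a universal constant $C_0$ such that, under $(\mathrm A_B)$ with $B<\infty$, for every Borel $\Phi$, every $i$ and every $m\ge1$,*
$$\mathbb E\big[(\tilde\delta_{i,m}-\delta_{i,m})^2\big]\le C_0\,\frac{B\,m\,L^4}{n}.$$

Choosing $m$ from the data gives the main upper bound.

**Theorem 4.** *Let $\mu$ satisfy $(\mathrm A_B)$ with $B\in[1,\infty]$. Let $N\ge3$ and $\alpha\in(0,1/2]$, and put*
$$\Lambda=(\log N)^4\log\frac{d\log N}{\alpha}.$$
*There is a non-adaptive $N$-call procedure, which uses the outputs only through their ranks, with the following property. For every Borel $\Phi$, with probability at least $1-\alpha$, simultaneously for $i=1,\dots,d$,*
$$0\le\delta_i-\hat\delta_i\le\inf_{m\ge1}\left\{\delta_i-\delta_{i,m}+C\sqrt{\frac{\kappa\,m\,\Lambda}{N}}\right\},\tag{4}$$
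*where $C$ is a universal constant.*

**Proof.** Suppose first that $B\le d$. Let $R$ be the smallest odd integer at least $4\log(d(1+\log_2N)/\alpha)$. If $N<68R$, return $0$, for which (4) holds once $C$ is large. Otherwise, let $n$ be the largest power of $2$ with $17nR\le N$.

Perform Steps RF1–RF4 independently $R$ times. In any replicate whose Poisson variable exceeds $16n$, skip the runs and return $0$. At most $N$ calls are made. Put $e_m=4(C_0BmL^4/n)^{1/2}$. By Markov's inequality and Proposition 3, a replicate is within $e_m$ of $\delta_{i,m}$ with probability at least $7/8$. By Hoeffding's inequality, the median $M_{i,m}$ of the replicates is within $e_m$ with probability at least $1-e^{-R/4}$. With probability at least $1-\alpha$, this holds for all $i$ and all $m\in\{1,2,4,\dots,n\}$. Define
$$\hat\delta_i=\max_{m\in\{1,2,4,\dots,n\}}(M_{i,m}-e_m)_+.$$
On that event, $\delta_{i,m}-2e_m\le\hat\delta_i\le\delta_i$ for all these $m$. Since $n\ge N/(34R)$, this is the bound in (4) for dyadic $m\le n$. Other values $m\le n$ are handled by rounding up to a power of $2$. For $m>n$, the bound exceeds $1$ once $C$ is large.

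Suppose now that $B>d$. For each $i$, write $X$ in law as a measurable function of $X_i$ and an independent uniform variable. This gives a model with two independent inputs, whose first input has indices $\delta_i$ and $\delta_{i,m}$. Apply the first case to it with $B=1$, budget $\lfloor N/d\rfloor$ and level $\alpha/d$, returning $0$ if the budget is below $3$. □

In particular, the $\hat\delta_i$ are simultaneous lower confidence bounds, valid for every model.

**Corollary 5.** *The procedure of Theorem 4 has the following properties.*

1. *If $\alpha=N^{-2}$, then $\hat\delta_i\to\delta_i$ almost surely as $N\to\infty$, for every $\mu$ and every Borel $\Phi$.*
2. *If $\{f_{Y|X_i=x}>f_Y\}\in\mathcal I_m$ for all $i$ and almost every $x$, then $\max_i|\hat\delta_i-\delta_i|\le C(\kappa m\Lambda/N)^{1/2}$ with probability at least $1-\alpha$.*
3. *If the model belongs to $\mathcal H(s)$, then $\max_i|\hat\delta_i-\delta_i|\le C_s(\kappa\Lambda/N)^{s/(2s+1)}$ with probability at least $1-\alpha$.*

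**Proof.** Combine (4) with Lemma 1. Use the Borel–Cantelli lemma for the first claim, and take $m=\lceil(N/\kappa\Lambda)^{1/(2s+1)}\rceil$ for the third. □

### 4.3. Optimality of the number of calls

The next theorem, proved in Appendix B, shows that both the exponent and the factor $\kappa$ in the third claim are needed, as long as $\kappa\le N^{s/(3s+1)}$.

**Theorem 6.** *For every $s>0$ there are $c_s>0$ and $N_s$ with the following property. Let $N\ge N_s$, $d\ge2$ and $B\in[1,\infty]$, and put*
$$\kappa_N=\min\big(B,\ d,\ N^{s/(3s+1)}\big).$$
*There is an absolutely continuous law $\mu$ on $[0,1]^d$ satisfying $(\mathrm A_B)$ such that, for every $N$-call procedure, adaptive or not, some model in $\mathcal H(s)$ with input law $\mu$ satisfies*
$$\mathbb P\left(\max_i|\hat\delta_i-\delta_i|\ge\frac{c_s}{\log N}\Big(\frac{\kappa_N}{N\log N}\Big)^{s/(2s+1)}\right)\ge\frac14.$$
*If $B=1$, then $\mu$ can be taken uniform.*

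Let $N^*(\varepsilon)$ be the smallest budget that allows all $d$ indices to be estimated within $\varepsilon$ with probability $9/10$, in the worst case over $(\mathrm A_B)$ and $\mathcal H(s)$. Solving the two bounds for $N$ gives, for small $\varepsilon$ and up to powers of $\log(d/\varepsilon)$,
$$\min(B,d,\varepsilon^{-1})\,\varepsilon^{-2-1/s}\ \lesssim\ N^*(\varepsilon)\ \lesssim\ \min(B,d)\,\varepsilon^{-2-1/s}.$$
For independent inputs, the number of inputs is therefore almost free. For arbitrarily dependent inputs with $d\le1/\varepsilon$, sharing runs between the indices saves at most logarithmic factors in the worst case.

## 5. Examples

### 5.1. Inputs with a Gaussian copula

Suppose that $X_j=T_j(G_j)$, where the $T_j$ are strictly increasing and $G\sim N(0,\Sigma)$. Here $\Sigma$ is a correlation matrix with smallest eigenvalue $\lambda>0$.

**Corollary 7.** *For such inputs, the conclusions of Theorem 4 and Corollary 5 hold with*
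$$\kappa=\min\Big(d,\sqrt{\log(dN)/\lambda}\Big).$$

**Proof.** We may take $X=G$, after composing $\Phi$ with the $T_j$. Write $G=W+\sqrt\lambda\,\xi$, with independent $W\sim N(0,\Sigma-\lambda I)$ and $\xi\sim N(0,I)$. Let $H=\sqrt{2\log(2dN)}$, and let $G'_j\in[-H,H)$ be $G_j$ reduced modulo $2H$. Then $\mathbb P(G'\ne G)\le1/N$.

A unimodal density $f$ satisfies $\sum_{k\in\mathbb Z}f(x+2Hk)\le\max f+1/(2H)$. Hence $G'$ satisfies $(\mathrm A_B)$ with $\nu_j$ uniform on $[-H,H)$ and $B=1+2H/\sqrt{2\pi\lambda}$.

Let $Y^*$ be a copy of $Y$ independent of $X$. Then $\delta_{i,m}$ is the supremum of $\mathbb P((X_i,Y)\in E)-\mathbb P((X_i,Y^*)\in E)$ over Borel sets $E$ whose sections in $y$ belong to $\mathcal I_m$. Replacing $G$ by $G'$ therefore changes each $\delta_{i,m}$, and hence $\delta_i$, by at most $3/N$. Apply Theorem 4 to $G'$ and return $(\hat\delta_i-3/N)_+$. The additional error is absorbed in $C$. □

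No bound on the largest eigenvalue is needed. For instance, if all the correlations equal $1/2$, the cost remains polylogarithmic in $d$.

### 5.2. Linear Gaussian and multiplicative lognormal models

In the setting above, let $Y=g(\sum_jb_jG_j)$ with $g$ strictly increasing. This covers the three test cases of [6] for which the exact indices are available: the Gaussian sum, the correlated linear model and the product of lognormal inputs.

Given $G_i$, the variable $\sum_jb_jG_j$ is Gaussian. Either its law is unchanged or its variance is strictly smaller. In both cases the total variation distance is attained on an interval, so $\delta_i=\delta_{i,1}$. By (4), all the indices are estimated with error at most $C\sqrt{\kappa\Lambda/N}$, with probability at least $1-\alpha$. Since the estimator uses only ranks, its law is the same for $g=\exp$ as for the identity. The heavy tail that degrades the kernel estimates in [6] has no effect on it.

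## 6. Conclusion

For a known input law, we have determined up to logarithmic factors the worst-case number of calls needed to estimate all the Borgonovo indices over $(\mathrm A_B)$ and $\mathcal H(s)$, in the range $\min(B,d)\le1/\varepsilon$. With independent inputs, neither the outer loop nor the number of inputs contributes more than logarithms.

The results concern orders of magnitude. We have not optimized the constants or the logarithms, and we make no claim about performance at small budgets. The exact dependence on $\min(B,d)$ beyond $1/\varepsilon$ remains open, as does the sharpness of the factor $\lambda^{-1/2}$ for Gaussian copulas.

## Appendix A. Proof of Proposition 3

In this appendix, $C$ denotes universal constants.

**Lemma 8.** *Put $\beta_t=\sum_k\omega_kp_k^t$. Then $\beta_0=1$, $\beta_t=0$ for $1\le t<L$, and $|\beta_t|\le1$ for all $t$. Moreover, $\sum_k\omega_k^2\le5$.*

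**Proof.** The first two claims hold because Lagrange interpolation is exact in degree less than $L$. From $(2l-1)^2-(2k-1)^2=4(l-k)(l+k-1)$ we get
$$(2k-1)|\omega_k|=\frac{\prod_{l=1}^L(2l-1)^2}{4^{L-1}(L-k)!\,(L+k-1)!},$$
which decreases with $k$. Also $\omega_1=\prod_{l=2}^L\big(1+\frac1{4l(l-1)}\big)\le e^{1/4}<2$. Thus $|\omega_k|\le2/(2k-1)$. This gives $\sum_k\omega_k^2\le\pi^2/2$, and $|\beta_t|\le\sum_k|\omega_k|p_k\le1/2$ for $t\ge1$. □

Given the anchors, $k$ and $W=w$, the inputs of a run in Step RF3 are independent. The $j$th has law $\mu_j^w+p_kD_j^w$, where
$$D_j^w=\frac1B\sum_u\tau_u\,r_j(w,a_{j,u})\,\big(\mathbf e_{a_{j,u}}-\mu_j^w\big).$$
The next lemma shows that extrapolation removes the effect of these perturbations, however many inputs there are.

**Lemma 9.** *Fix $w$, a set $J$ of inputs and a bounded Borel function $g$ on $\mathbb R^J$. Write $\mu_J^w=\bigotimes_{j\in J}\mu_j^w$. With the expectation taken over the anchors,*
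$$\mathbb E\left[\Big(\sum_k\omega_k\int g\;d\bigotimes_{j\in J}(\mu_j^w+p_kD_j^w)-\int g\,d\mu_J^w\Big)^2\right]\le\frac1{n^2}\int g^2\,d\mu_J^w.$$

**Proof.** We omit $w$. The random measures $D_j$ are independent and have total mass zero. For bounded $f$, the terms of $D_j(f)$ are independent. They are centered, because $\int r_j\,(f-\mu_j(f))\,d\nu_j=0$. By (2) and $r_j\le B$,
$$\mathbb E\,D_j(f)=0,\qquad\mathbb E\,D_j(f)^2=\frac{\sum_u\tau_u^2}{B^2}\int r_j^2\,(f-\mu_j(f))^2\,d\nu_j\le\frac14\,\mu_j(f^2).\tag{5}$$

Let $g=\sum_{S\subset J}g_S$ be the Hoeffding decomposition of $g$. It is defined pointwise by $g_S=\prod_{j\in S}(I-\mu_j)\prod_{j\in J\setminus S}\mu_j\;g$, where $\mu_j$ denotes integration in $x_j$. Integration against $\mu_j$ kills the components that contain $j$, and integration against $D_j$ kills the others. Expanding the product measure thus gives
$$\int g\;d\bigotimes_{j\in J}(\mu_j+pD_j)=\sum_{S\subset J}p^{|S|}\,T_S,\qquad T_S=\int g_S\;d\bigotimes_{j\in S}D_j,$$
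with $T_\emptyset=\int g\,d\mu_J$.

If $j\in S\setminus S'$, then $T_{S'}$ does not depend on $D_j$, while $T_S$ is centered given the other $D_l$. Hence the $T_S$ are orthogonal. Applying (5) to one coordinate at a time gives $\mathbb E\,T_S^2\le4^{-|S|}\int g_S^2\,d\mu_J$. By Lemma 8, the expectation in the statement equals
$$\sum_{|S|\ge L}\beta_{|S|}^2\,\mathbb E\,T_S^2\le4^{-L}\sum_S\int g_S^2\,d\mu_J=\frac1{n^2}\int g^2\,d\mu_J.\qquad□$$

We also use a standard maximal inequality. For finitely many reals $c_t,y_t$ and independent uniform signs $\xi_t$,
$$\mathbb E\sup_{A\in\mathcal I_m}\Big|\sum_t\xi_tc_t\mathbf 1_A(y_t)\Big|^2\le Cm\sum_tc_t^2.\tag{6}$$
Indeed, $\mathcal I_m$ has Vapnik–Chervonenkis dimension $2m$. Its metric entropy at scale $x\le1$, in $L^2$ of any probability measure, is therefore at most $Cm\log(2/x)$ [20, Theorem 2.6.4]. Chaining [20, Corollary 2.2.5], with the measure proportional to $\sum_tc_t^2\mathbf e_{y_t}$, gives (6).

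We now prove Proposition 3. Fix $i$ and $m$, and write $\rho=\rho_i$ and $\|\sigma\|=\max_{A\in\mathcal A_m}|\sigma(A)|$. The map $\hat S_m$ is $1$-Lipschitz for this seminorm. Let $\mathcal F$ be generated by the runs of Step RF1 and the anchors of the inputs $j\ne i$.

**Step 1: the target.** Let $J$ be the set of inputs other than $i$, and let $\Phi_a$ be $\Phi$ with its $i$th argument fixed at $a$. Define the positive measure
$$\Gamma_a(A)=\mathbb E_W\Big[r_i(W,a)\int\mathbf 1_A(\Phi_a)\,d\mu_J^W\Big].$$
It has mass $\rho(a)$, and it equals $\rho(a)P_{Y|X_i=a}$ for $\nu_i$-almost every $a$. Hence $\delta_{i,m}=\int S_m(\Gamma_a-\rho(a)P_Y)\,\nu_i(da)$.

Put $z(a)=\hat S_m(\Gamma_a-\rho(a)\hat Q)$, so that $0\le z\le\rho\le B$. Replacing a set $A\in\mathcal I_m$ by the union of the cells that it meets gives a member of $\mathcal A_m$. This does not change $\hat Q(A)$ and does not decrease $\Gamma_a(A)$. Therefore $z(a)=S_m(\Gamma_a-\rho(a)\hat Q)$. Since $\int\rho\,d\nu_i=1$, symmetrization and (6) give
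$$\mathbb E\Big(\int z\,d\nu_i-\delta_{i,m}\Big)^2\le\mathbb E\sup_{A\in\mathcal I_m}|\hat Q(A)-P_Y(A)|^2\le\frac{Cm}n.\tag{7}$$

**Step 2: the error at one anchor.** Condition on $\mathcal F$ and on the anchors of input $i$, and write $a=a_{i,u}$. The pairs $(k,Y)$ of the runs with $i$ frozen at $u$ form a Poisson process. Since $\gamma_kp_k=\bar p$, its intensity gives $\{k\}\times A$ the mass
$$\frac{n\tau_u\bar p}B\;\mathbb E_W\Big[r_i(W,a)\int\mathbf 1_A(\Phi_a)\;d\bigotimes_{j\in J}(\mu_j^W+p_kD_j^W)\Big].\tag{8}$$
The conditional mean of $\hat\Gamma_{i,u}$ is therefore
$$\bar\Gamma_a(A)=\mathbb E_W\Big[r_i(W,a)\sum_k\omega_k\int\mathbf 1_A(\Phi_a)\;d\bigotimes_{j\in J}(\mu_j^W+p_kD_j^W)\Big].$$

Fix $a$ and a cell $E$, and average over the anchors of the other inputs, which are independent of the cells. The Cauchy–Schwarz inequality with weight $r_i(W,a)$, followed by Lemma 9, gives
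$$\mathbb E\big(\bar\Gamma_a(E)-\Gamma_a(E)\big)^2\le n^{-2}\rho(a)\,\Gamma_a(E).$$
As $\|\sigma\|^2\le(2n+1)\sum_E\sigma(E)^2$, we obtain
$$\mathbb E\|\bar\Gamma_a-\Gamma_a\|^2\le\frac{3\rho(a)^2}n\le\frac{3B\rho(a)}n.\tag{9}$$

Return to the conditioning used for (8). The difference between $\hat\Gamma_{i,u}$ and an independent copy is a weighted sum, with independent uniform signs, over a Poisson process of doubled intensity. Jensen's inequality, (6) and (8) bound the conditional expectation of $\|\hat\Gamma_{i,u}-\bar\Gamma_a\|^2$ by
$$Cm\Big(\frac B{n\tau_u\bar p}\Big)^2\,\frac{n\tau_u\bar p}B\,\rho(a)\sum_k\omega_k^2\le\frac{CBmL^2\rho(a)}{n\tau_u}.$$
We combine this with (9) and integrate over $a\sim\nu_i$. For $u$ of level $\ell$, this gives
$$\mathbb E\big(Z_u-z(a_{i,u})\big)^2\le\frac{CBmL^3\,2^\ell}n.\tag{10}$$
The same bound holds for $Z'_u$, since thinning replaces $\tau_u$ by $\tau_u/2$.

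**Step 3: summing the levels.** A run freezes input $i$ at no more than one label. Given $\mathcal F$ and all the anchors, the Poisson processes attached to different labels, marked with their coins, are thus independent. By (8), the law of the process attached to $u$ depends on the anchors of input $i$ only through $a_{i,u}$. Consequently the pairs $(Z_u,Z'_u)$ are independent given $\mathcal F$.

Formula (8) also shows that, given $\mathcal F$, the variable $Z'_u$ at level $\ell$ has the law of $Z_u$ at level $\ell+1$. The conditional mean of (3) therefore telescopes to $\mathbb E[Z_{u_0}\mid\mathcal F]$, where $u_0$ is the label of level $0$. By (10),
$$\mathbb E\Big(\mathbb E[\tilde\delta_{i,m}\mid\mathcal F]-\int z\,d\nu_i\Big)^2\le\frac{CBmL^3}n.$$
By conditional independence, (10) and $\int z^2\,d\nu_i\le B$,
$$\mathbb E\operatorname{Var}(\tilde\delta_{i,m}\mid\mathcal F)\le\frac{2B}{2^L}+\sum_{\ell=0}^L2^{-\ell}\,\frac{CBmL^3\,2^\ell}n\le\frac{CBmL^4}n.$$
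Together with (7), these two bounds prove the proposition. □

## Appendix B. Proof of Theorem 6

In this appendix, constants depend only on $s$. The $o(\cdot)$ terms refer to $N\to\infty$ and are uniform in $d$, $B$ and the procedure. We use the following result, which goes back to [17]. It is [18, Lemma 1] combined with Bernstein's estimate for the polynomial approximation of $|x|$.

**Lemma 10.** *There is $c>0$ such that, for every even $K\ge2$, there are probability measures $\pi_0,\pi_1$ on $[-1,1]$ with the same moments up to order $K$, for which $v_0=\int|x|\,d\pi_0$ and $v_1=\int|x|\,d\pi_1$ satisfy $v_1-v_0\ge c/K$.*

We take $K=2\lceil5\log N\rceil$.

**Step 1: the input law.** We construct integers $q$ and $2\le d'\le d$, a number $h$, and a set of *words* $\mathcal C\subset\{\pm1,\dots,\pm q\}^{d'}$ with two properties. Here $\mathbf c$ denotes a uniform element of $\mathcal C$.

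- **(C1)** For $i\ne l$ and all letters $t,t'$, we have $|4q^2\,\mathbb P(\mathbf c_i=t,\mathbf c_l=t')-1|\le N^{-3}$. Each set $\{c\in\mathcal C:c_i=t\}$ has at least $N^7$ elements.
- **(C2)** For every $(t_1,\dots,t_{d'})\in\{1,\dots,q\}^{d'}$ and every set of at most $N$ words, there are at most $hN$ pairs $(c,i)$ with $c$ in that set and $|c_i|=t_i$.

If $\kappa_N<50\log N$, take $d'=h=2$ and $q=N^7$, and let $\mathcal C$ contain all pairs of letters. Both properties are clear.

Otherwise, take $d'=q=\lfloor\kappa_N/2\rfloor$ and $h=20\log N$, so that $2q\le N^{1/3}$. Draw $N^{10}$ independent uniform words. They are distinct with probability $1-o(1)$, because $(2q)^{d'}$ exceeds every fixed power of $N$. By Hoeffding's inequality, with probability $1-o(1)$ all pair frequencies are within $N^{-4}$ of $(2q)^{-2}$, which implies (C1).

For fixed $(t_i)$ and a fixed choice of $N$ draws, the count in (C2) is binomial with mean $N$. It exceeds $hN$ with probability at most $e^N2^{-hN}$. There are at most $q^{d'}N^{10N}\le N^{11N}$ such choices, so (C2) also holds with probability $1-o(1)$. We fix a realization with all these properties.

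Identify the letters with the $2q$ equal subintervals of $[0,1)$. Let $U_1,\dots,U_d$ be i.i.d. uniform and independent of $\mathbf c$. For $l\le d'$, let $X_l$ be the point with relative position $U_l$ in the interval $\mathbf c_l$. For $l>d'$, let $X_l=U_l$. The law $\mu$ of $X$ is absolutely continuous. In the first case it is uniform. In the second it satisfies $(\mathrm A_B)$ with $W=\mathbf c$ and $\nu_j$ uniform, since $2q\le B$.

Put
$$n_0=\Big\lceil\frac{10hN}{d'}\Big\rceil,\qquad m=\big\lceil n_0^{1/(2s+1)}\big\rceil,\qquad\eta=\eta_0m^{-s},\qquad n_1=\frac{2n_0}m.$$
In both cases, for large $N$,
$$N^{2/3}\le n_0\le10N,\qquad n_0\le\frac{CN\log N}{\kappa_N},\qquad\eta^2n_1\le1,\qquad\eta d'\le\frac12.\tag{11}$$
The last inequality follows from $\eta\le\eta_0(d'/N)^{s/(2s+1)}$ and $d'\le N^{s/(3s+1)}$. Note that $m$ and $n_1$ both exceed a fixed positive power of $N$.

**Step 2: random models.** Take a compactly supported $C^\infty$ function $\varphi\ge0$, equal to $1$ on $[1/4,3/4]$, with $\sum_{l\in\mathbb Z}\varphi(\cdot-l)=1$. For $j\in\{0,\dots,m-1\}$ and $\sigma=\pm1$, the function
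$$k_{j,\sigma}(y)=m\sum_{l\equiv j\ (\mathrm{mod}\ m)}(\varphi+\sigma\psi)(my-l)$$
is a probability density on $[0,1]$, with $C^s$ norm $O(m^{s+1})$.

Let $\theta_{l,t,j}$, for $l\le d'$, $1\le t\le q$ and $0\le j<m$, be independent variables, and set $\theta_{l,-t,j}=-\theta_{l,t,j}$. Under $\mathbb P_0$, those with $t>0$ all have law $\pi_0$. Under $\mathbb P_i$, for $1\le i\le d'$, the ones with $l=i$ have law $\pi_1$ instead. Given $\theta$, draw independent pairs $\Psi(c)$, $c\in\mathcal C$, with
$$\mathbb P\big(\Psi(c)=(j,\sigma)\mid\theta\big)=\frac1{2m}\Big(1+\sigma\eta\sum_{l\le d'}\theta_{l,c_l,j}\Big).\tag{12}$$
These are probabilities by (11).

A point $x\in[0,1)^d$ determines a string of letters $c$ and positions $U_1,\dots,U_d$. If $c\in\mathcal C$, let $\Phi(x)$ be the quantile of $k_{\Psi(c)}$ of order $V=\sum_lU_l\bmod1$. At all other points, let $\Phi(x)=0$. Once $\Psi$ is drawn, $\Phi$ is a deterministic model.

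Under $\mu$, the variable $V$ is uniform and independent of $(\mathbf c,X_i)$, for each $i$. For $i\le d'$ and $x$ in the interval $t$, the density $f_{Y|X_i=x}$ is thus the average of $k_{\Psi(c)}$ over the words with $c_i=t$. By Hoeffding's inequality and (C1), with probability $1-o(1)$ all the weights of the $k_{j,\sigma}$ in all these averages are within $N^{-3}$ of their means given $\theta$. By (C1), the antisymmetry of $\theta$ and $\eta d'\le1/2$, these means are $(1+\sigma\eta\theta_{i,t,j})/(2m)+O(N^{-3})$. Hence
$$f_{Y|X_i=x}(y)=1+\eta\sum_j\theta_{i,t,j}\,\psi(my-j)+e_{i,t}(y),$$
where $\|e_{i,t}\|_1=O(mN^{-3})=O(N^{-2})$ and $\|e_{i,t}\|_{C^s}=O(m^{s+2}N^{-3})=o(1)$.

For $i>d'$, the conditional density is $f_Y$, which is an average of the densities above. By (1), the model therefore belongs to $\mathcal H(s)$ with probability $1-o(1)$, under each of $\mathbb P_0,\dots,\mathbb P_{d'}$. On the same event, antisymmetry and (C1) give $\|f_Y-1\|_1=O(N^{-2})$. So, for $i\le d'$,
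$$\delta_i=\frac A{qm}\sum_{t=1}^q\sum_{j=0}^{m-1}|\theta_{i,t,j}|+O(N^{-2}),\qquad A=\frac{\eta\|\psi\|_1}2.$$

Put $\Delta=A(v_1-v_0)$. By Lemma 10 and (11),
$$\Delta\ge\frac c{\log N}\Big(\frac{\kappa_N}{N\log N}\Big)^{s/(2s+1)}.\tag{13}$$
Since $m$ exceeds a power of $N$, Hoeffding's inequality shows that, with probability $1-o(1)$,
$$\delta_i=Av_0+o(\Delta)\ \text{ under }\mathbb P_0,\qquad\delta_i=Av_1+o(\Delta)\ \text{ under }\mathbb P_i.\tag{14}$$

**Step 3: some input is poorly explored.** The value $\Phi(x)$ is a known function of $x$ and of at most one pair $\Psi(c)$. We may therefore assume that the procedure adaptively selects distinct words $c^1,\dots,c^N$ and observes $(j_r,\sigma_r)=\Psi(c^r)$. Given $\theta$ and the past, each new observation has law (12).

Let $N_i=\max_t\#\{r:|c_i^r|=t\}$. Applying (C2) to the maximizing values of $t$ gives $\sum_{i\le d'}N_i\le hN$. Hence some $i$ satisfies $\mathbb E_0N_i\le hN/d'$, and so
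$$\mathbb P_0(N_i>n_0)\le\frac1{10}.$$
Fix this $i$, and define
$$b_r=\eta\sum_{l\ne i}\theta_{l,c_l^r,j_r},\qquad\xi_r=\frac{\sigma_r\operatorname{sign}(c_i^r)}{1+\sigma_rb_r},\qquad I_{t,j}=\{r:|c_i^r|=t,\ j_r=j\}.$$
We have $|b_r|\le1/2$ and $|\xi_r|\le2$. Let $\mathcal G$ be the event that, for all $(t,j)$,
$$|I_{t,j}|\le n_1\qquad\text{and}\qquad\Big|\eta\sum_{r\in I_{t,j}}\xi_r\Big|\le\log N.$$
We claim that $\mathbb P_0(\mathcal G)\ge9/10-o(1)$.

Fix $(t,j)$ and condition on $\theta$. Each $j_r$ is uniform given the past. Among the first $n_0$ selected words with $|c_i^r|=t$, more than $n_1$ thus have $j_r=j$ with probability at most $e^{-n_1/6}$, by Chernoff's bound.

Next, given the past and $r\in I_{t,j}$, formula (12) shows that $\xi_r$ has mean $\eta\theta_{i,t,j}/(1-b_r^2)$, of modulus at most $2\eta$. Over the first $n_1$ elements of $I_{t,j}$, the partial sums of $\eta\xi_r$ are thus a drift of modulus at most $2\eta^2n_1\le2$, plus a martingale with increments bounded by $4\eta$. By the maximal form of Azuma's inequality, one of these sums exceeds $\log N$ in modulus with probability at most $2\exp(-(\log N-2)^2/32)$.

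Both bounds decay faster than any power of $N$, and there are only $qm=O(N^8)$ pairs $(t,j)$. This proves the claim.

**Step 4: the likelihood ratio.** Let $\mathcal T$ consist of the random seed of the procedure, the variables $\theta_{l,t,j}$ with $l\ne i$, and the observations. The estimates and the event $\mathcal G$ are functions of $\mathcal T$. The seed and these variables have the same law under $\mathbb P_0$ and $\mathbb P_i$. Given the seed and $\theta$, the observations have probability
$$\prod_r\frac{1+\sigma_rb_r}{2m}\ \prod_{t,j}F_{t,j}(\theta_{i,t,j}),\qquad F_{t,j}(z)=\prod_{r\in I_{t,j}}(1+\eta\xi_rz).$$
The likelihood ratio of $\mathcal T$ under $\mathbb P_i$ with respect to $\mathbb P_0$ is therefore
$$\prod_{t,j}\frac{\int F_{t,j}\,d\pi_1}{\int F_{t,j}\,d\pi_0}.\tag{15}$$

We bound it on $\mathcal G$, using $\eta^2n_1\le1$. The inequality $|1+x|\le\exp(\operatorname{Re}x+|x|^2/2)$ gives $|F_{t,j}(z)|\le e^8N^2$ for complex $|z|\le2$. The inequality $1+x\ge e^{x-x^2}$, valid for real $|x|\le1/2$, gives $F_{t,j}\ge e^{-4}/N$ on $[-1,1]$.

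By Cauchy's estimates, the terms of $F_{t,j}$ of degree greater than $K$ sum to at most $e^8N^22^{-K}$ in modulus on $[-1,1]$. The other terms have the same integral under $\pi_0$ and $\pi_1$. For large $N$, each factor of (15) is thus within $2e^{12}N^32^{-K}\le N^{-2}$ of $1$. At most $N$ factors differ from $1$, so (15) is at least $1-1/N$ on $\mathcal G$. For every event $E$ determined by $\mathcal T$, it follows that
$$\mathbb P_i(E)\ge\Big(1-\frac1N\Big)\mathbb P_0(E\cap\mathcal G)\ge\mathbb P_0(E)-\frac1{10}-o(1).\tag{16}$$

**Step 5: conclusion.** Suppose that, for every model in $\mathcal H(s)$ with input law $\mu$, the procedure has maximal error less than $\Delta/3$ with probability greater than $3/4$. Let $E=\{\hat\delta_i<A(v_0+v_1)/2\}$. By Step 2 and (14), we have $\mathbb P_0(E)\ge3/4-o(1)$ and $\mathbb P_i(E)\le1/4+o(1)$. This contradicts (16) for large $N$. The theorem follows from (13). □
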